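\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\begin{document}
\begin{frontmatter}

\title{The Waterbed Effect on Nonlinear Disturbance Observers: Sharp Tradeoff among Bandwidth, Suppression, and Peak Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bode sensitivity integral fixes the price of disturbance suppression for linear time-invariant control.
This paper finds the price for arbitrary causal control, including nonlinear and adaptive control, in a scalar loop with one sample of latency, an exact model, and noise-free measurements.
Let $M>1$ bound the $\ell^2$ gain for all disturbances, and let $\gamma$ be the gain for disturbances concentrated, with vanishing leakage, in a fraction $\alpha$ of the frequencies.
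Then $2\ln M\geq D(\alpha\|\gamma^2/M^2)$ whenever $\gamma^2\leq\alpha M^2$, where $D$ is the binary relative entropy.
For every $\alpha$ and $M$, no better bound holds for all bands.
For each individual band, the bound becomes exact in the limit of deep suppression if $M$ stays away from one.
A linear predictor saturated by an energy tank approaches the optimum for every band and every $M$.
In continuous time, the optimal suppression of quasiperiodic disturbances is the same for all positive latencies up to one period, and it equals the bound for all sufficiently large $M$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Feedback that suppresses some disturbances usually amplifies others.
For a stable linear time-invariant (LTI) discrete-time loop with at least one sample of latency, the sensitivity function $S$ satisfies
\begin{align}
\label{eq:bode}
\int_0^{2\pi}\ln|S(\ee^{j\Omega})|\,d\Omega\geq0
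\end{align}
(\cite{Bode1945,Sung1988}).
If $|S|\leq M$ everywhere and $|S|\leq\gamma$ on a fraction $\alpha$ of the frequencies, then
\begin{align}
\label{eq:lin}
\gamma\geq\glin:=M^{-(1-\alpha)/\alpha}.
\end{align}
This waterbed effect has a continuous-time counterpart for loops with a delay (\cite{Freudenberg1987}).

Repetitive control is particularly exposed to it, since a stop band is needed at every harmonic.
\cite{Pipeleers2008} computed the resulting tradeoffs for linear high-order repetitive controllers.
\cite{Muramatsu2025} defined quasiperiodic disturbances as a class of signals and designed a quasiperiodic disturbance observer (QDOB) for that class.
\cite{Muramatsu2026} then showed that the sensitivity integrals of the QDOB are negative and decrease as its stop bands widen.
The negative values come from a loop without latency: it has relative degree one in continuous time and direct feedthrough in discrete time.
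Once latency is present, an LTI observer again pays for suppression with amplification.
However, the goal of the QDOB, a small gain on a class of signals with little amplification of any signal, makes sense without linearity.
This raises the question of how well any causal controller can meet it.

Earlier work answers the question only in part.
\cite{Shamma1991}, the closest result, proved for nonlinear time-varying non-minimum-phase systems that a weighted sensitivity cannot tend to zero while the overall sensitivity stays bounded; see also \cite{Seron1996}.
That result does not give the tradeoff curve.
\cite{Khargonekar1986} showed that nonlinear control does not improve a single weighted $H^\infty$ norm, whereas two separate gains are involved here.
The nonlinear extensions of the Bode integrals by \cite{Zang2003} and \cite{Martins2007} concern entropy rates and stochastic spectra, and that by \cite{Seron1999} concerns cheap-control costs.
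\cite{Krebbekx2026} bound band-restricted gains of a given nonlinear loop but do not optimize over controllers.

This paper derives the sharp replacement of \eqref{eq:lin} for all causal controllers and constructs observers that approach the optimum.
It also transfers both results to quasiperiodic disturbances in continuous time.
The observers combine two known devices: the prediction of band-limited sequences (\cite{Vaidyanathan1987,Dokuchaev2012}) and the energy bookkeeping of passivity-based robotics (\cite{Hannaford2002,Franken2011}).
The contribution lies in the optimality of this combination and in the value of the optimum.

\section{Preliminaries}\label{sec:2}
A real sequence $f\in\ell^2(\mathbb{Z})$ is identified with the function $\sum_tf_t\zeta^t$ on the unit circle, where $\zeta=z^{-1}$.
A \emph{band} is a measurable, conjugation-symmetric subset $E$ of the circle with normalized measure $\alpha\in(0,1)$.
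The sequences that vanish on the circle outside $E$ form the subspace $\cB_E$.
The low-pass band is $A_\alpha:=\{\ee^{j\Omega}\mid|\Omega|\leq\pi\alpha\}$.

A disturbance is a real $d\in\ell^2(\mathbb{Z})$ with $d_t=0$ for $t<0$.
A nonzero disturbance cannot lie exactly in $\cB_E$.
Its \emph{leakage} $\operatorname{dist}(d,\cB_E)/\|d\|$, however, can be arbitrarily small, as is seen by truncating and shifting an element of $\cB_E$.

\begin{defn}
\label{def:obs}
An \emph{observer} is any map $K:d\mapsto\hat d$ such that $\hat d_t$ depends only on $d_0,\dots,d_{t-1}$.
Its residual is $e:=d-\hat d$.
The \emph{peak gain} $\gamma(K)$ is the least $M$ such that $\|e\|\leq M\|d\|$ for all $d$.
The \emph{band gain} and its optimal value are
\begin{align}
\gamma_E(K)&:=\lim_{\eta\to0^+}\sup\left\{\frac{\|e\|}{\|d\|}\;\middle|\;\text{leakage of }d\leq\eta\right\}\\
\gamma^*(E,M)&:=\inf\{\gamma_E(K)\mid\gamma(K)\leq M\}.
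\end{align}
\end{defn}

No linearity, time invariance, or continuity is required.
For a stable LTI observer with $S=1-K$, the two gains are the essential suprema of $|S|$ on the circle and on $E$.

\begin{rem}
Let a strictly proper plant, initially at rest, be driven by $u+d$.
Any deterministic causal output feedback defines an observer by $\hat d=-u$, and $d\mapsto e$ is its sensitivity operator.
Conversely, suppose that the plant is known, stable, minimum phase, and of relative degree one.
Then $d_{t-1}$ can be computed at time $t$, and every observer is realizable.
\end{rem}

For $M>1$, this paper writes
\begin{align}
m:=\sqrt{M^2-1},\quad\kappa:=\frac{M^2}{m^2},\quad\mu:=\frac{m^2}{M}.
\end{align}
The norm of the past is $p_t(d):=(\sum_{s<t}d_s^2)^{1/2}$, abbreviated to $p_t$, and $a_+:=\max\{a,0\}$.

Given a stable strictly causal LTI predictor $F$, the \emph{tank observer} is
\begin{subequations}
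\label{eq:tank}
\begin{align}
\hat d_t&=\operatorname{sat}\bigl((Fd)_t,\ \sqrt{V_t/\kappa}\bigr)\\
V_{t+1}&=V_t+M^2d_t^2-(d_t-\hat d_t)^2,\quad V_0=0,
\end{align}
\end{subequations}
where $\operatorname{sat}(\cdot,R)$ clips its argument to $[-R,R]$.
If the prediction were perfect, the saturation level $R_t$ and the residual magnitude $r_t$ would obey
\begin{subequations}
\label{eq:ideal}
\begin{align}
R_t&=m\sqrt{p_t^2-Q_t/M^2},\quad r_t=(|d_t|-R_t)_+\\
Q_{t+1}&=Q_t+r_t^2,\quad Q_0=0.
\end{align}
\end{subequations}
Let $J(d):=\|r\|$, and call $t$ a \emph{saturation time} if $r_t>0$.
Since $Q_t\leq p_t^2$,
\begin{align}
\label{eq:R}
\mu p_t\leq R_t\leq mp_t,\quad R_t^2\geq m^2p_t^2-Q_t.
\end{align}
At a saturation time, $p_{t+1}^2>(1+\mu^2)p_t^2$.
Each disturbance therefore has finitely many saturation times.

For a band $E$ and $x>1$, let $g$ be the outer function with $|g|^2=x$ on $E$, $|g|=1$ elsewhere, and $g(0)>0$ (\cite{Duren1970}).
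Set $h:=1/g$.
Both functions are bounded and analytic in the unit disk, their Taylor coefficients $g_n,h_n$ are real, $|h|\leq1$, and $g_0=1/h_0=x^{\alpha/2}$.
The predictor $F=1-g_0h$ has $|1-F|=x^{-(1-\alpha)/2}$ on $E$, which tends to zero as $x\to\infty$.
For $x=M^{2/\alpha}$, it attains \eqref{eq:lin}; hence $\gamma^*(E,M)\leq\glin$.

In continuous time, fix a period $L>0$ and a separation frequency $\rho\in(0,\pi/L)$, and let $\alpha=\rho L/\pi$.
The class below is the finite-energy version of that in \cite{Muramatsu2025,Muramatsu2026}.
Its spectrum consists of the intervals $[n\omega_0-\rho,n\omega_0+\rho]$, $n\in\mathbb{Z}$, with $\omega_0=2\pi/L$.

\begin{defn}
\label{def:ct}
A real $f\in L^2(\mathbb{R})$ is \emph{quasiperiodic} if $(f(nL+\sigma))_{n\in\mathbb{Z}}\in\cB_{A_\alpha}$ for almost every $\sigma\in[0,L)$.
A map $d\mapsto\hat d$ on $L^2(0,\infty)$ is an \emph{observer with latency $\tau$} if, for every $t\geq0$, $d$ on $(0,t)$ determines $\hat d$ on $(0,t+\tau)$.
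Its gains are defined as in Definition~\ref{def:obs}, with leakage measured from the quasiperiodic signals.
\end{defn}

\section{Waterbed Effect on Nonlinear Observers}\label{sec:3}
\subsection{Main Results}
The results are expressed through the positive function $\eps=\eps(\alpha,M)$ defined by
\begin{align}
\label{eq:eps}
\eps(\alpha,M)^2:=\max_{x>1}\frac{x^\alpha-M^2}{x-1}
\end{align}
and the binary relative entropy
\begin{align}
D(\alpha\|\beta):=\alpha\ln\frac{\alpha}{\beta}+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}.
\end{align}
The first lemma evaluates $\eps$.
The second, proved by the outer-function method of Szeg\H{o}--Kolmogorov prediction theory, limits how abruptly a band-limited sequence can grow.

\begin{lem}
\label{lem:eps}
The number $\eps$ is the unique solution of $D(\alpha\|\eps^2/M^2)=2\ln M$ in $(0,\sqrt{\alpha}M)$, and
\begin{align}
\label{eq:twosided}
\sqrt{\alpha/\ee}\;\glin\leq\eps\leq\sqrt{\alpha}\;\glin.
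\end{align}
\end{lem}
\begin{pf}
See Appendix~\ref{app:eps}.
\end{pf}

\begin{lem}
\label{lem:growth}
Let $f\in\cB_E$, $t\in\mathbb{Z}$, and $x>1$. Then,
\begin{align}
\label{eq:stab}
&\sum_{n\geq1}\Bigl(f_{t-n}+\frac{f_th_n}{g_0-h_0}\Bigr)^2\notag\\
&\qquad\leq p_t(f)^2+\frac{\|f\|^2}{x-1}-\frac{f_t^2}{x^\alpha-1}.
\end{align}
Moreover, for every $M>1$,
\begin{align}
\label{eq:growth}
|f_t|\leq m\,p_t(f)+\eps(\alpha,M)\|f\|,
\end{align}
with equality for some nonzero $f\in\cB_E$.
\end{lem}
\begin{pf}
See Appendix~\ref{app:growth}.
\end{pf}

\begin{thm}[Optimal observer]
\label{thm:tank}
Let $M>1$, and let $F_n$ be stable strictly causal LTI predictors with $\operatorname{ess\,sup}_{E_0}|1-F_n|\to0$ on a band $E_0$.
Their tank observers $K_n$ satisfy $\gamma(K_n)\leq M$.
For every band $E\subset E_0$,
\begin{align}
\label{eq:var}
&\lim_{n\to\infty}\gamma_E(K_n)=\gamma^*(E,M)\notag\\
&\quad=\lim_{\eta\to0^+}\sup\{J(d)\mid\|d\|=1,\ \text{leakage}\leq\eta\}.
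\end{align}
\end{thm}
\begin{pf}
See Appendix~\ref{app:tank}.
\end{pf}

\begin{thm}[Nonlinear waterbed effect]
\label{thm:law}
For every band $E$ of measure $\alpha$ and every $M>1$,
\begin{align}
\gamma^*(E,M)\geq\eps(\alpha,M).
\end{align}
Equivalently, every observer with $\gamma(K)\leq M$ and $\gamma_E(K)=\gamma\leq\sqrt{\alpha}M$ satisfies
\begin{align}
\label{eq:law}
2\ln M\geq D\bigl(\alpha\,\|\,\gamma^2/M^2\bigr).
\end{align}
This bound is sharp in the following senses.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,1)$ and $M>1$, the infimum of $\gamma^*(E,M)$ over the bands of measure $\alpha$ equals $\eps(\alpha,M)$.
\item[(b)] For every $M_0>1$ and $\sigma>0$, there is $\eps_0>0$ such that
$\gamma^*(E,M)\leq(1+\sigma)\eps(\alpha,M)$
for every band $E$ and every $M\geq M_0$ with $\eps(\alpha,M)\leq\eps_0$.
\item[(c)] For every $\alpha\in(0,1)$, there is $M_1(\alpha)$ such that $\gamma^*(A_\alpha,M)=\eps(\alpha,M)$ for all $M\geq M_1(\alpha)$.
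\end{itemize}
\end{thm}
\begin{pf}
See Appendix~\ref{app:law}.
\end{pf}

\begin{thm}[Quasiperiodic disturbances]
\label{thm:ct}
Let $M>1$, $0<\tau\leq L$, and $\alpha=\rho L/\pi\in(0,1)$.
Among continuous-time observers with latency $\tau$ and peak gain at most $M$, the infimum of the gain for quasiperiodic disturbances is $\gamma^*(A_\alpha,M)$.
It is approached by running \eqref{eq:tank} separately at each phase $\sigma\in[0,L)$.
In particular, it is at least $\eps(\alpha,M)$, with equality for $M\geq M_1(\alpha)$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:ct}.
\end{pf}

By \eqref{eq:twosided}, the exponent $(1-\alpha)/\alpha$ of the linear tradeoff \eqref{eq:lin} is imposed by causality alone.
Nonlinearity can improve the band gain by a factor of at most $\sqrt{\ee/\alpha}$.
In the limit of Theorem~\ref{thm:law}(b), it does improve it by a factor of at least $1/\sqrt{\alpha}$.
Theorem~\ref{thm:tank} also shows that the separation frequency need not be tuned: one sequence of observers is asymptotically optimal for all narrower bands at once.
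According to Theorem~\ref{thm:ct}, when all harmonics are to be suppressed, an arbitrarily short latency costs as much as a whole period.

\begin{rem}
Unstable poles enter as they do in the Bode integral.
Let a strictly proper rational plant have poles $\lambda_i$ with $|\lambda_i|>1$, and require its output to be in $\ell^2$ for every $d$.
Then $e(\zeta)$ is divisible by the Blaschke product $B$ with zeros $1/\lambda_i$ and $B(0)=\prod_i|\lambda_i|^{-1}$.
The signal $B(0)e/B$ is the residual of another observer and has norm $B(0)\|e\|$.
Applying Theorem~\ref{thm:law} to it adds $2\sum_i\ln|\lambda_i|$ to the right-hand side of \eqref{eq:law}.
\end{rem}

\subsection{Numerical Results}
Table~\ref{tab:values} evaluates \eqref{eq:lin} and \eqref{eq:eps} for two ratios $\rho/\omega_0=\alpha/2$ used by \cite{Muramatsu2026}.
The entries are values of the formulas, not simulations.
The last column bounds the improvement over $\glin$ that any nonlinear or adaptive scheme can offer.
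For $\alpha=1/2$, the bound is explicitly $\eps^2=(M^2-\sqrt{M^4-1})/2$.

\begin{table}[t]
\caption{Linear limit $\glin$ and nonlinear bound $\eps$.}\label{tab:values}
\begin{center}
\begin{tabular}{cccccc}
\hline
$\rho/\omega_0$&$\alpha$&$M$&$\glin$&$\eps$&$\glin/\eps$\\
\hline\hline
0.1&0.2&1.25&0.410&0.119&10.7 dB\\
0.1&0.2&2&0.0625&0.0179&10.9 dB\\
0.25&0.5&1.25&0.800&0.425&5.5 dB\\
0.25&0.5&2&0.500&0.252&6.0 dB\\
\hline
\end{tabular}
\end{center}
\end{table}

Avoidance of the waterbed effect can mean either suppression without amplification or a negative sensitivity integral.
With latency, the first is impossible, whereas nonlinear observers achieve the second.

\begin{prop}
\label{prop:avoid}
(i) An observer with $\gamma(K)\leq1$ is zero, and $\gamma^*(E,M)\to1$ as $M\to1^+$ for every fixed band.
(ii) The integral $I(K):=\int_0^1\ln\gamma_{A_\alpha}(K)\,d\alpha$ is nonnegative for stable LTI observers.
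For every $M>1$, its infimum over all observers with $\gamma(K)\leq M$ is $-\infty$.
\end{prop}
\begin{pf}
(i) By \eqref{eq:necessary}, $\gamma(K)\leq M$ implies $|\hat d_t|\leq mp_t$, and $m\to0$ as $M\to1^+$.
Truncations of a unit $f\in\cB_E$ then give $1\geq\gamma^*(E,M)^2\geq\sum_t(|f_t|-m)_+^2\to1$.
(ii) In the LTI case, $\gamma_{A_\alpha}(K)\geq|S(\ee^{j\pi\alpha})|$ for almost every $\alpha$, and \eqref{eq:bode} applies.
For the second claim, use Theorem~\ref{thm:tank} with $E_0=A_{1/2}$.
The integrands are at most $\ln M$, and their limits are at most $-\frac{1-\alpha}{\alpha}\ln M$ for $\alpha\leq1/2$.
Fatou's lemma gives $I(K_n)\to-\infty$.
\end{pf}

Since $\eps\leq\sqrt{\alpha}$, part (i) also shows that a restriction on $M$ is necessary in Theorem~\ref{thm:law}(b) and (c).

\section{Conclusion}
This paper determined the sharp relation \eqref{eq:law} among the measure of a band, the gain on it, and the peak gain, over all causal observers with one sample of latency.
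A predictor saturated by an energy tank approaches the optimum for every band.
In continuous time, the same observer approaches the optimum for quasiperiodic disturbances under any positive latency up to one period.

Two questions are left open.
For a fixed band and moderate $M$, the optimum is given by the variational formula \eqref{eq:var}, but no closed form is obtained.
In addition, the band gain refers to vanishing leakage.
Accurate predictors have large gains outside the band, so the tradeoff under a fixed leakage, measurement noise, or modeling error requires further study.

\appendix
\section{Proof of Lemma~\ref{lem:eps}}\label{app:eps}
The quotient in \eqref{eq:eps} tends to $-\infty$ as $x\to1^+$ and to zero from above as $x\to\infty$.
It thus has a positive maximum at some $x_*>1$, and
\begin{align}
\label{eq:line}
(1+y)^\alpha-1\leq m^2+\eps^2y,\quad\forall y>0,
\end{align}
with tangency at $y=x_*-1$.
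Tangency means
\begin{align}
\label{eq:tangent}
\eps^2=\alpha x_*^{\alpha-1},\quad M^2-\eps^2=(1-\alpha)x_*^\alpha.
\end{align}
Hence $\eps^2<\alpha$, and elimination of $x_*$ gives $D(\alpha\|\eps^2/M^2)=2\ln M$.
The solution is unique because $D(\alpha\|\cdot)$ strictly decreases on $(0,\alpha]$.
Finally, $M^2\leq x_*^\alpha\leq M^2/(1-\alpha)$ and $(1-\alpha)^{(1-\alpha)/\alpha}\geq1/\ee$.
Substitution into $\eps^2=\alpha x_*^{\alpha-1}$ gives \eqref{eq:twosided}.

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
By shift invariance, take $t=0$, and let $y=x-1$.
On the circle, $\bar h=g/|g|^2$.
Therefore,
\begin{align}
\label{eq:v}
f^x:=g-\bar h\in\cB_E,\quad v:=g-x\bar h=0\ \text{on }E.
\end{align}
Define
\begin{align}
k&:=\frac{xh_0-g_0}{g_0-h_0}=\frac{y}{x^\alpha-1}-1>0\\
[f,f']&:=\sum_{n>0}f_nf'_n+x\sum_{n<0}f_nf'_n-kf_0f'_0.
\end{align}
The coefficients of $f^x$ are $f^x_0=g_0-h_0$, and $f^x_n=g_n$ and $f^x_{-n}=-h_n$ for $n\geq1$.
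Thus $[f,f^x]=\langle f,v\rangle=0$ for every $f\in\cB_E$, including $f=f^x$.
For $\delta:=f-(f_0/f^x_0)f^x$, it follows that $[f,f]=[\delta,\delta]$.
Since $\delta_0=0$, this reads
\begin{align}
\|f\|^2+yp_0(f)^2-\frac{yf_0^2}{x^\alpha-1}=\|\delta\|^2+yp_0(\delta)^2,
\end{align}
which proves \eqref{eq:stab}.
The identities $[f^x,f^x]=0$ and $v_0=-kf_0^x$ also give, for later use,
\begin{align}
\label{eq:vnorm}
\sum_{n>0}v_n^2+\frac1x\sum_{n<0}v_n^2=\frac{v_0^2}{k}.
\end{align}

From \eqref{eq:stab} and \eqref{eq:line},
\begin{align}
f_0^2\leq(m^2+\eps^2y)\bigl(p_0(f)^2+\|f\|^2/y\bigr).
\end{align}
The infimum over $y>0$ yields \eqref{eq:growth}.
For $f=f^x$ with $x=x_*$, \eqref{eq:tangent} gives
\begin{align}
\|f\|^2=\frac{\alpha y^2}{x},\quad
p_0(f)^2=\frac{\alpha}{x}+1-\alpha-x^{-\alpha}=\frac{m^2}{x^{\alpha}}.
\end{align}
Hence $mp_0(f)+\eps\|f\|=x^{-\alpha/2}(m^2+\eps^2y)=f_0$.

\section{Proof of Theorem~\ref{thm:tank}}\label{app:tank}
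For $V\geq0$, let
\begin{align}
G(V,\xi):=V+M^2\xi^2-\bigl(|\xi|-\sqrt{V/\kappa}\bigr)_+^2.
\end{align}
The difference $G(V,\xi)-V$ is nondecreasing in $V$ and is at least $m^2\xi^2$.
In terms of $V_t^*:=M^2p_t^2-Q_t=\kappa R_t^2$, the recursion \eqref{eq:ideal} is $V^*_{t+1}=G(V^*_t,d_t)$.
Completing the square gives
\begin{align}
\label{eq:square}
\min_{\xi\in\mathbb{R}}\bigl(M^2\xi^2-(\xi-u)^2\bigr)=-\kappa u^2.
\end{align}

\emph{Lower bound.}
Let $\gamma(K)\leq M$ and $V_t:=M^2p_t^2-\sum_{s<t}e_s^2$.
The disturbance $(d_0,\dots,d_{t-1},\xi,0,\dots)$ produces the same estimates as $d$ up to time $t$.
The gain bound for all $\xi$ and \eqref{eq:square} imply
\begin{align}
\label{eq:necessary}
\kappa\hat d_t^2\leq V_t\leq M^2p_t^2.
\end{align}
Thus $V_{t+1}\leq G(V_t,d_t)$, and $V_t\leq V_t^*$ by induction.
Consequently, $\|e\|\geq J(d)$ for every $d$, and $\gamma^*(E,M)$ is at least the last member of \eqref{eq:var}.

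\emph{Upper bound.}
In \eqref{eq:tank}, \eqref{eq:square} gives $V_{t+1}\geq V_t-\kappa\hat d_t^2\geq0$.
The tank observer is therefore well defined and has peak gain at most $M$.
Let $\nu:=d-F_nd$.
For all real $\xi,u$ and $R\geq0$,
\begin{align}
|\xi-\operatorname{sat}(u,R)|\leq\max\{(|\xi|-R)_+,\ |\xi-u|\}.
\end{align}
Hence,
\begin{align}
\label{eq:pert}
V_{t+1}\geq G(V_t,d_t)-\nu_t^2.
\end{align}

Suppose that $\|d\|=1$ and $\theta:=\|\nu\|^2/m^2<1$.
Let $t_0$ be the first time with $p_{t_0+1}^2>\theta$.
Define $d'$ to be zero before $t_0$ and equal to $d$ after $t_0$, with
\begin{align}
d'_{t_0}:=\operatorname{sgn}(d_{t_0})\sqrt{p_{t_0+1}^2-\theta}.
\end{align}
Then $\|d'\|^2=1-\theta$ and $\|d-d'\|^2\leq\theta$.
Let $V'$ be the sequence $V^*$ of $d'$, so that $V'_{t_0+1}=m^2(p_{t_0+1}^2-\theta)$.
By \eqref{eq:pert}, $V_{t_0+1}\geq m^2p_{t_0+1}^2-\sum_{s\leq t_0}\nu_s^2$.
Thus
\begin{align}
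V_t\geq V'_t+\sum_{s\geq t}\nu_s^2
\end{align}
holds at $t=t_0+1$.
It persists by \eqref{eq:pert} and the monotonicity of $G(V,\xi)-V$.
Letting $t\to\infty$ gives
\begin{align}
\label{eq:upper}
\|e\|^2\leq J(d')^2+M^2\theta.
\end{align}
If $d$ has leakage at most $\eta$ from $E\subset E_0$, then
\begin{align}
\|\nu\|\leq\operatorname{ess\,sup}_{E_0}|1-F_n|+\eta\|1-F_n\|_\infty,
\end{align}
and $d'$ has leakage at most $(\eta+\sqrt\theta)/\sqrt{1-\theta}$.
Both $K_n$ and $J$ are positively homogeneous.
Letting $\eta\to0$ and then $n\to\infty$ in \eqref{eq:upper} bounds $\limsup_n\gamma_E(K_n)$ by the last member of \eqref{eq:var}.

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}
Take a unit $f\in\cB_E$ with equality in \eqref{eq:growth} at $t=0$.
Delete its samples before $-N$, and delay it by $N$ to obtain a disturbance $d$.
As $N\to\infty$, the leakage tends to zero and $\|d\|\to1$, while $J(d)\geq|d_N|-mp_N\geq\eps$.
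Theorem~\ref{thm:tank} gives $\gamma^*(E,M)\geq\eps$, and Lemma~\ref{lem:eps} gives \eqref{eq:law}.

For (a)--(c), it suffices by \eqref{eq:var} to bound $J(d)$ for unit disturbances with small leakage $\eta$.
Below, $f$ is the orthogonal projection of $d$ onto $\cB_E$, so $\|f\|\leq1$ and $\|d-f\|=\eta$.
For any $m'>0$ and $M':=\sqrt{1+m'^2}$, \eqref{eq:growth} and \eqref{eq:twosided} give
\begin{subequations}
\label{eq:slope}
\begin{align}
|d_t|&\leq m'p_t+\eps(\alpha,M')+M'\eta\\
\eps(\alpha,M')&\leq\sqrt{\ee}\,(M/M')^{(1-\alpha)/\alpha}\eps(\alpha,M).
\end{align}
\end{subequations}
The choice $m'=m$ controls a single saturation time.
The task is to show that several saturation times cannot produce a larger total residual.

\subsection{Part (a)}
Consider the all-pass function and the bands
\begin{align}
b(\zeta):=\zeta\frac{2\zeta-1}{2-\zeta},\quad
E_N:=\{\zeta\mid b(\zeta)^N\in A_\alpha\}.
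\end{align}
The functions $b^{Nn}$, $n\in\mathbb{Z}$, are orthonormal and have real coefficients.
Hence $b^N$ preserves the measure on the circle, and $E_N$ is a band of measure $\alpha$.
For $n<0$, the coefficients of $b^{Nn}$ vanish at indices above $-N$.
Write $b(\ee^{j\theta})=\ee^{j\psi(\theta)}$, where $\psi'(\theta)=1+3/(5-4\cos\theta)$.

\emph{Step 1: asymptotic orthogonality.}
Fix nonzero integers $n,n'$, and let the integers $\tau,\tau',c$ depend arbitrarily on $N$.
Put $U:=\zeta^\tau b^{Nn}$ and $U':=\zeta^{\tau'}b^{Nn'}$.
This step shows that $\sup_s|U_s|\to0$ and
\begin{align}
\label{eq:orth}
\sum_{s\geq c}U_sU'_s\to0\quad\text{if }n\neq n'\text{ or }|\tau-\tau'|\to\infty,
\end{align}
and likewise for the sum over all $s$.

Van der Corput's lemma states that $|\int\ee^{j\phi}d\theta|\leq8\lambda^{-1/2}$ over any interval on which a smooth real $\phi$ has $|\phi''|\geq\lambda$ (\cite{Stein1993}, Ch.~VIII).
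Apply it outside small neighborhoods of the two zeros of $\psi''$.
For a fixed integer $l\neq0$, the integral of $\ee^{j(a\theta+Nl\psi)}$ over an arc then tends to zero, uniformly in $a$ and in the arc.
This gives $\sup_s|U_s|\to0$.
It also shows that the integral of $U\overline{U'}$ over any arc tends to zero if $n\neq n'$.
If $n=n'$, that integral is $O(1/|\tau-\tau'|)$.

Let $\vartheta:=n\psi'+(\tau-c)/N$, and let $\Pi$ be the projection onto the indices $s\geq c$.
The set $\{\vartheta\geq0\}$ is an arc, possibly empty or full.
Therefore, \eqref{eq:orth} follows from
\begin{align}
\label{eq:proj}
\|\Pi U-1_{\{\vartheta\geq0\}}U\|\to0.
\end{align}
To prove this, fix $\sigma>0$ and a smooth $\chi:\mathbb{R}\to[0,1]$ that is zero below $\sigma$ and one above $2\sigma$.
For $s<c$, the phase of $U\zeta^{-s}$ has derivative at least $N\sigma+|c-s|$ on the support of $\chi(\vartheta)$, and its second derivative is $O(N)$.
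One integration by parts bounds the coefficient $s$ of $\chi(\vartheta)U$ by $C_\sigma/(N\sigma+|c-s|)$.
Thus $\|(1-\Pi)\chi(\vartheta)U\|\to0$, and in the same way $\|\Pi\chi(-\vartheta)U\|\to0$.
The rest of $U$ is supported in $\{|\vartheta|\leq2\sigma\}$.
The measure of this set tends to zero with $\sigma$, uniformly in $(\tau-c)/N$, because the level sets of $\psi'$ are finite.
This proves \eqref{eq:proj}.

\emph{Step 2: an inequality for several times.}
Fix $\ell$, and let $\cT=\{t_1<\dots<t_\ell\}$ and $f\in\cB_{E_N}$ with $\|f\|\leq1$ depend on $N$.
Let $q_i^2:=\sum_{s<t_i,\,s\notin\cT}f_s^2$.
The claim is
\begin{align}
\label{eq:multi}
\limsup_{N\to\infty}\sum_{i=1}^\ell(|f_{t_i}|-mq_i)_+^2\leq\eps^2.
\end{align}
Pass to a subsequence that realizes the upper limit, along which all $f_{t_i}$ and $q_i$ converge and each $|t_i-t_{i'}|$ is constant or diverges.
Times at constant distances form a cluster.

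Fix $y_i>0$, and let $v^i$ and $k_i$ be the objects of Appendix~\ref{app:growth} for the band $A_\alpha$ and $x_i=1+y_i$.
Because $v^i\circ b^N$ vanishes on $E_N$,
\begin{align}
f_{t_i}=\Bigl\langle f,\ \zeta^{t_i}\sum_{n\neq0}\varphi_{i,n}b^{Nn}\Bigr\rangle,\quad\varphi_{i,n}:=-\frac{v^i_n}{v^i_0}.
\end{align}
Define
\begin{subequations}
\begin{align}
\Phi&:=\sum_i\sum_{n\neq0}k_if_{t_i}\varphi_{i,n}\zeta^{t_i}b^{Nn}\\
Z&:=\sum_ik_if_{t_i}^2=\langle f,\Phi\rangle,\quad
W_s:=1+\sum_{i:\,t_i>s}y_i.
\end{align}
\end{subequations}
The tail of the sum over $n$ is small in norm uniformly in $N$, so only finitely many $n$ need to be considered.
Step~1 then gives $\sup_s|\Phi_s|\to0$.

Group the terms of $\Phi$ by cluster and by $n$.
The weight $1/W$ is a bounded combination of a constant and $\ell$ indicators of half-lines.
By \eqref{eq:orth}, different groups are asymptotically orthogonal for this weight.
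Since $|b|=1$, the unweighted squared norm of a group is the sum of $(k_if_{t_i}\varphi_{i,n})^2$ over its cluster.
For $n<0$ and large $N$, the group is supported before its cluster, where $W_s\geq x_i$ for each $i$ in the cluster.
For $n>0$, use $W_s\geq1$.
With \eqref{eq:vnorm}, these facts give $\sum_s\Phi_s^2/W_s\leq Z+o(1)$.

Now $Z=\sum_{s\notin\cT}f_s\Phi_s+o(1)$.
The Cauchy--Schwarz inequality gives $Z\leq\sum_{s\notin\cT}W_sf_s^2+o(1)$, and so
\begin{align}
\sum_i\bigl((k_i+1)f_{t_i}^2-y_iq_i^2\bigr)\leq1+o(1).
\end{align}
By \eqref{eq:line}, $k_i+1\geq y_i/(m^2+\eps^2y_i)$.
Pass to the limit, and optimize each $y_i$ by
\begin{align}
\sup_{y>0}\Bigl(\frac{ya^2}{m^2+\eps^2y}-yq^2\Bigr)=\frac{(|a|-mq)_+^2}{\eps^2}.
\end{align}
This proves \eqref{eq:multi}.

\emph{Step 3: the residual.}
Choose unit disturbances $d$ with leakage $o(1)$ from $E_N$ and $J(d)\geq\gamma^*(E_N,M)-o(1)$.
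Let $\cT$ consist of the last $\ell$ saturation times, or all of them if there are fewer.
In either case, $Q_{t_1}^{1/2}\leq\theta_\ell:=(1+\mu^2)^{-\ell/2}$.
Since $r_s\leq|d_s|$,
\begin{align}
R_{t_i}^2\geq m^2(p_{t_i}^2-Q_{t_i})\geq m^2(q_i^2-\theta_\ell^2)-o(1).
\end{align}
Hence $r_{t_i}\leq(|f_{t_i}|-mq_i)_++m\theta_\ell+o(1)$.
By \eqref{eq:multi},
\begin{align}
\limsup_{N\to\infty}\gamma^*(E_N,M)\leq\eps+(1+m\sqrt\ell)\theta_\ell.
\end{align}
Letting $\ell\to\infty$ proves (a).

\subsection{Part (b)}
Take any sequence of pairs $(E,M)$ with $M\geq M_0$ and $\eps\to0$; its index is suppressed.
Choose unit disturbances with $J(d)\geq\gamma^*(E,M)-o(\eps)$ and with leakage so small that $2M\eta\leq\eps(\alpha,2M)$ and $M\eta=o(\eps)$.
The goal is $\limsup J(d)/\eps\leq1$.
For $M'\leq2M$, \eqref{eq:slope} now gives
\begin{align}
\label{eq:slope2}
|d_t|\leq m'p_t+2\sqrt{\ee}\,(M/M')^{(1-\alpha)/\alpha}\eps.
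\end{align}
Define
\begin{subequations}
\begin{align}
a_t&:=(|d_t|-mp_t)_+,\quad w_t:=\alpha p_{t+1}/\eps\\
c&:=\sup_{M\geq M_0}\frac{\ln(2-M^{-2})}{\ln M^2}<1,\quad\beta:=\frac{1-c}{2}.
\end{align}
\end{subequations}
By \eqref{eq:slope}, $a_t\leq\eps+M\eta\leq2\eps$.
In Steps~1 and 2, constants $C$ depend only on $M_0$.

\emph{Step 1: $a_t\leq C\eps w_t^{1-\beta}$.}
Assume $a_t>0$, and set $\sigma:=\alpha w_t^{-\beta}$.
If $w_t\geq1$, use $a_t\leq2\eps$.
If $w_t<1$ and either $\alpha>\beta/4$ or $\sigma>1$, use $a_t\leq p_{t+1}=\eps w_t/\alpha$.
In the remaining case, take $m'=(1+\sigma)m$.
Then $M'\leq2M$ and $M'^2/M^2\geq1+2\sigma/\kappa$.
Bernoulli's inequality with the exponent $\beta/(4\alpha)\geq1$ yields
\begin{align}
(M/M')^{(1-\alpha)/\alpha}&\leq(1+2\sigma/\kappa)^{-1/(4\alpha)}\notag\\
&\leq(2\kappa/\beta)^{1/\beta}w_t.
\end{align}
Since $mp_t<|d_t|\leq p_{t+1}$, \eqref{eq:slope2} gives $a_t\leq\sigma p_{t+1}+C\eps w_t\leq C\eps w_t^{1-\beta}$.

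\emph{Step 2: the accumulated residual.}
This step proves
\begin{align}
\label{eq:Qbound}
Q_{t+1}^{1/2}\leq C\eps w_t^{1-\beta}.
\end{align}
For $p_t>0$, put $z:=Q_t/p_t^2\leq1$ and $u:=d_t^2/p_t^2$.
From $R_t\geq mp_t(1-z/M^2)$,
\begin{align}
r_t\leq a_t+\min\{|d_t|,mp_t\}\,z/M^2.
\end{align}
Because $1/\kappa+1/M^2=1$ and $z^2\leq z$,
\begin{align}
Q_{t+1}&\leq\bigl(1+\min\{u,m^2\}/M^2\bigr)Q_t+\kappa a_t^2\notag\\
&\leq(1+u)^cQ_t+\kappa a_t^2.
\end{align}
The second inequality holds at $u=0$ and $u=m^2$ by the choice of $c$, between them by concavity, and beyond by monotonicity.
Also, $1+u=p_{t+1}^2/p_t^2$, and $Q_{t+1}=a_t^2$ if $p_t=0$.
Iteration gives
\begin{align}
Q_{t+1}\leq\kappa w_t^{2c}\sum_{s\leq t,\ a_s>0}a_s^2w_s^{-2c}.
\end{align}
By Step~1, each summand is at most $C\eps^2w_s^{2\beta}$.
From one time with $a_s>0$ to the next, $w_s$ grows by a factor of at least $M$.
The sum is thus at most $C\eps^2w_t^{2\beta}$, which proves \eqref{eq:Qbound}.

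\emph{Step 3: at most one significant saturation time.}
Fix $w_*\in(0,1)$, and call a saturation time \emph{high} if $w_t\geq w_*$.
In this step, constants may also depend on $w_*$.
At a high time, $p_{t+1}\leq C|d_t|$, and \eqref{eq:Qbound} gives $Q_t^{1/2}\leq C_1\alpha|d_t|$.
By \eqref{eq:R},
\begin{align}
\label{eq:high}
m^2p_t^2\leq d_t^2+Q_t\leq(1+C_1^2\alpha^2)d_t^2.
\end{align}
Apply \eqref{eq:slope2} with $m'=m/(1+(C_1+1)\alpha)$.
As $M/M'\leq m/m'$, its last term is at most $C\eps$.
By \eqref{eq:high}, $|d_t|-m'p_t\geq\alpha|d_t|/(C_1+2)$.
Hence $w_t\leq C$ at every high time.

Suppose that two high times $s<t$ exist along a subsequence.
Then
\begin{align}
\label{eq:ratio}
1+\mu^2\leq p_{t+1}^2/p_{s+1}^2\leq C.
\end{align}
Thus $M$ is bounded, and $\eps\to0$ forces $\alpha\to0$ by \eqref{eq:twosided}.
Let $p:=p_{t+1}$ and $x:=M^{2/\alpha}$.
Then $x^\alpha-1=m^2$, $g_0-h_0=\mu$, $\eta\leq\eps\leq C\alpha p$, and
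\begin{align}
\label{eq:xsmall}
1/x\leq\glin^2\leq\ee\eps^2/\alpha\leq C\alpha p^2.
\end{align}
For $\tau\in\{s,t\}$, \eqref{eq:stab} and \eqref{eq:high} give
\begin{align}
\sum_{n\geq1}(f_{\tau-n}+f_\tau h_n/\mu)^2\leq C\alpha p^2.
\end{align}
With $\lambda:=f_s/f_t$, it follows that
\begin{align}
\label{eq:tworec}
\sum_{n\geq0}(f_{s-n}-\lambda f_{t-n})^2\leq C\alpha p^2,\quad
\|hf\|^2\leq C\alpha p^2.
\end{align}
The second bound uses $|h|^2=1/x$ on $E$ and \eqref{eq:xsmall}.
The first gives $|\lambda|=p_{s+1}/p_{t+1}+O(\sqrt\alpha)$.
By \eqref{eq:ratio}, $|\lambda|$ eventually stays in a compact subset of $(0,1)$.

The two bounds in \eqref{eq:tworec} are now shown to force $f_t$ to be small.
Let $\ell:=t-s$.
The average of $\ln(1/|h|)$ over the $\ell$th roots of $\xi$ is a nonnegative harmonic function of $\xi$ in the unit disk, with value $\ln M$ at zero.
By Harnack's inequality, its value at $\xi=\lambda$ is at most $C$.
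For $H>1$, call a root of $\zeta^\ell=\lambda$ \emph{bad} if $|h(\zeta)|<1/H$.
The fraction of bad roots is at most $C/\ln H$.

Choose polynomials $\varphi,\varrho$ of degree less than $\ell$ such that $(\varphi,\varrho)=(0,1)$ at the bad roots and $(\varphi,\varrho)=(1/h,0)$ at the others.
The mean of $|\varphi|^2$ over the roots equals $\sum_n|\varphi_n|^2|\lambda|^{2n/\ell}\geq\lambda^2\|\varphi\|^2$, and similarly for $\varrho$.
Hence $\|\varphi\|\leq CH$ and $\|\varrho\|^2\leq C\min\{1,1/\ln H\}$.
The function $1-\varphi h-\varrho$ vanishes at all the roots, so
\begin{align}
1=\varphi h+(\zeta^\ell-\lambda)\psi+\varrho
\end{align}
with $\psi$ in the Hardy space and $\|\psi\|\leq CH$.
Multiply by $f$, and take the coefficient of $\zeta^t$.
The Cauchy--Schwarz inequality and \eqref{eq:tworec} give
\begin{align}
|f_t|\leq C\bigl(H\sqrt\alpha+(\ln H)^{-1/2}\bigr)p.
\end{align}
With $H=\alpha^{-1/4}$, this contradicts $p\leq C|d_t|$ and $\eta\leq C\alpha p$.

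\emph{Step 4: conclusion.}
Eventually there is at most one high time, and it is the last saturation time because $w_t$ is nondecreasing.
By \eqref{eq:Qbound}, the residual at all other saturation times has norm at most $C\eps w_*^{1-\beta}$, with $C$ independent of $w_*$.
At the high time, \eqref{eq:R} gives $r_t\leq a_t+Q_t^{1/2}$.
Therefore, $\limsup J(d)/\eps\leq1+2Cw_*^{1-\beta}$.
Letting $w_*\to0$ proves (b).

\subsection{Part (c)}
For $E=A_\alpha$ and $\theta=\pi\alpha$,
\begin{align}
\log h(\zeta)=-\ln x\,\Bigl(\frac{\alpha}{2}+\sum_{n\geq1}\frac{\sin n\theta}{\pi n}\zeta^n\Bigr).
\end{align}
Hence $(1-2\zeta\cos\theta+\zeta^2)h'=-ah$ with $a:=\pi^{-1}\ln x\,\sin\theta$.
Comparison of coefficients gives
\begin{align}
nh_n=(2(n+1)\cos\theta-a)h_{n+1}-(n+2)h_{n+2}.
\end{align}
Let $Y:=M^{4/\alpha}$ and $B:=7+\ln(1+Y)$.
For $n\geq1$ and $0<y=x-1\leq Y$, the recurrence implies
\begin{align}
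\label{eq:tail}
|h_n|\leq B\Bigl(\sum_{l>n}h_l^2\Bigr)^{1/2}.
\end{align}
Fix $M$ large in terms of $\alpha$; note that $B=O(\ln M)$.
In particular, assume $\mu\geq\max\{2B,m/2\}$ and $M^2\geq2B_1$, where $B_1:=16(B+1)^2$.
Below, $C$ depends only on $\alpha$, and $o(1)$ refers to $\eta\to0$, uniformly in $d$ and in $y\leq Y$.

Assume $J(d)>0$, and let $t$ be the last saturation time.
If it is the only one, then $R_t=mp_t$, and $J(d)\leq\eps+o(1)$ by \eqref{eq:slope}.
Otherwise, let $s$ be the preceding saturation time, so that $0<Q_t\leq p_{s+1}^2$.
Since $|d_t|>mp_t/2$, \eqref{eq:slope} with $m'=m/4$ gives, for small $\eta$,
\begin{align}
\label{eq:psmall}
p_t\leq C\eps/m.
\end{align}

Let $\Delta^2$ be the left-hand side of \eqref{eq:stab} at time $t$.
Using \eqref{eq:tail} with $n=t-s$ gives
\begin{align}
|d_s|\leq Bp_s+(B+1)\Delta+o(1).
\end{align}
Because $|d_s|>\mu p_s\geq2Bp_s$, this implies $p_{s+1}\leq2|d_s|\leq4(B+1)\Delta+o(1)$.
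Thus $\Delta^2\geq Q_t/B_1-o(1)$.
With $q:=(p_t^2-Q_t/B_1)^{1/2}>0$, \eqref{eq:stab} becomes
\begin{align}
\label{eq:improved}
d_t^2\leq(x^\alpha-1)(q^2+1/y)+o(1),\quad0<y\leq Y.
\end{align}
If $m/(\eps q)\leq Y$, choose $y=m/(\eps q)$; by \eqref{eq:line}, the product in \eqref{eq:improved} is at most $(mq+\eps)^2$.
Otherwise, choose $y=Y$.
By \eqref{eq:twosided}, the product is then at most
\begin{align}
Y^{\alpha-1}\Bigl(1+\frac{m^2}{\eps^2Y}\Bigr)\leq\Bigl(1+\frac{\ee}{\alpha}\Bigr)\glin^4\leq\eps^2
\end{align}
for large $M$.
In both cases, $|d_t|\leq mq+\eps+o(1)$.

On the other hand, \eqref{eq:ideal} and \eqref{eq:psmall} give, for large $M$,
\begin{align}
R_t-mq\geq\frac{mQ_t}{2p_t}\Bigl(\frac1{B_1}-\frac1{M^2}\Bigr)
\geq\frac{m^2Q_t}{4CB_1\eps}\geq\frac{Q_t}{\eps}.
\end{align}
Therefore, $0<r_t\leq\eps-Q_t/\eps+o(1)$, and
\begin{align}
J(d)^2=Q_t+r_t^2&\leq Q_t+\eps(\eps-Q_t/\eps)+o(1)\notag\\
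&=\eps^2+o(1).
\end{align}
This proves (c).

\section{Proof of Theorem~\ref{thm:ct}}\label{app:ct}
For $\sigma\in[0,L)$, let $d^\sigma:=(d(nL+\sigma))_n$.
The squared norm of $d$ is $\int_0^L\|d^\sigma\|^2d\sigma$.
Its squared distance from the quasiperiodic signals is $\int_0^L\operatorname{dist}(d^\sigma,\cB_{A_\alpha})^2d\sigma$.

Let $K$ have latency $\tau$, and set $\phi_n:=\tau^{-1/2}1_{[nL,nL+\tau)}$.
These functions are orthonormal because $\tau\leq L$.
For a discrete-time disturbance $a$, define
\begin{align}
d:=\sum_{n\geq0}a_n\phi_n,\quad\hat a_n:=\langle Kd,\phi_n\rangle.
\end{align}
By the latency, $\hat a_n$ depends only on $a_0,\dots,a_{n-1}$.
The signals $a$ and $d$ have equal norms and equal leakages, and Bessel's inequality gives $\|a-\hat a\|\leq\|d-Kd\|$.
Neither gain of the observer $a\mapsto\hat a$ thus exceeds that of $K$.
Hence the infimum is at least $\gamma^*(A_\alpha,M)$.

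Conversely, apply a tank observer $K_n$ of Theorem~\ref{thm:tank} to every $d^\sigma$.
Each estimate is a continuous function of finitely many earlier samples, so the resulting signal is measurable.
This observer has latency $L\geq\tau$, and integration over $\sigma$ bounds its peak gain by $M$.
Let $\|d\|=1$, with leakage at most $\eta$.
The phases at which $d^\sigma$ has leakage above $\sqrt\eta$ carry energy at most $\eta$, and they contribute at most $M^2\eta$ to $\|e\|^2$.
At all other phases, the gain is at most $\gamma_{A_\alpha}(K_n)+o(1)$ as $\eta\to0$.
The gain for quasiperiodic disturbances is therefore at most $\gamma_{A_\alpha}(K_n)$, which tends to $\gamma^*(A_\alpha,M)$.
The last assertion follows from Theorem~\ref{thm:law}.

\end{document}
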